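# A Short Proof of Consistency for Gromov–Wasserstein Estimators in Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queric, Vincent-Cuaz, Bouveyron and Corneli showed that semi-relaxed Gromov–Wasserstein (srGW) estimators are consistent in the Bernoulli stochastic block model (SBM). The transport plan recovers the clusters when the connectivity matrix is known, and the joint minimizer recovers that matrix when it is unknown. We prove both statements by one elementary argument. On the common refinement of the true and fitted clusters, an exact identity compares the two empirical losses. Hoeffding's inequality and the pigeonhole principle then suffice, and no uniform convergence of the loss is needed. The argument also improves the rate from $O(N^{-1/2})$ to $O(N^{-1})$, and recovers labels and connectivity jointly, almost surely, for every Bregman loss.

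## 1 Introduction

In a stochastic block model [2], nodes carry hidden labels that determine their connection probabilities. Queric et al. [1] fit this model by minimizing the srGW loss of [3], in which a transport plan replaces the labels. Their main result is the consistency of this procedure, and it has two parts. Theorem 1 of [1] recovers the labels for a known connectivity matrix and any Bregman loss. Theorem 2 recovers an unknown connectivity matrix for the negative log-likelihood.

The two parts have separate proofs in [1]. The first characterizes the minimizers of the expected loss, separates them from other plans by compactness, and applies an operator norm bound for subgaussian matrices. The second compares srGW with the marginal likelihood and then invokes Theorem 3.6 of Celisse, Daudin and Pierre [4], whose proof uses Talagrand's inequality.

**Consistency proofs for SBMs.** The usual scheme, as in Bickel and Chen [5], shows that the criterion is uniformly close to a population criterion and then shows that the latter has a well-separated optimum. The most direct versions we know are those of van der Pas and van der Vaart [6, Theorem A.1] and of Choi, Wolfe and Airoldi [7]. Both treat hard labels and likelihood-based criteria. Flynn and Perry [8] allow general convex criteria, under smoothness conditions and a lower bound on the fitted cluster sizes. For srGW with the square loss, Dufour, Naepels and Santoro [9] round the plan and extend the analysis of [10] to obtain minimax rates for the edge probabilities.

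**Contributions.** We prove both theorems of [1] without this scheme. Intersecting the true and fitted clusters divides the pairs of nodes into at most $K^4$ weighted cells. Each cell has an observed edge density $x$, a true probability $p$ and a fitted probability $q$. On average over the cells, concentration gives $x\approx p$ and minimality then gives $x\approx q$. Once $p\approx q$, it is enough to match each true cluster to the fitted cluster that receives the largest share of its mass. The only probabilistic tools are Hoeffding's inequality and the Borel–Cantelli lemma.

Sections 2 and 3 introduce the loss and the model, and Section 4 states the results. Appendix A contains all the proofs.

**Notation.** We write $[K]=\{1,\dots,K\}$. The set of *plans* is
$$\mathcal U_K=\{T\in\mathbb R_+^{N\times K}: T\mathbf 1_K=\mathbf 1_N/N\}.$$
The norm $\|\cdot\|_1$ is the sum of the absolute values of the entries. For a permutation $\sigma$ of $[K]$, we set $(P_\sigma)_{ak}=\mathbf 1\{k=\sigma(a)\}$. We use the convention $0\cdot\infty=0$. Limits are taken as $N\to\infty$, and constants depend only on the model parameters and the loss.

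## 2 Gromov–Wasserstein losses

**Discrepancy between graphs.** For square matrices $\Theta,\Theta'$ with probability vectors $\alpha,\alpha'$ on their indices, the GW discrepancy [11] with absolute loss is
$$\mathrm{GW}_1(\Theta,\alpha,\Theta',\alpha')=\min_R\sum_{a,b,k,l}|\Theta_{ab}-\Theta'_{kl}|\,R_{ak}R_{bl},$$
where $R$ ranges over the couplings of $\alpha$ and $\alpha'$. It vanishes exactly on weakly isomorphic pairs [12]. The semi-relaxed version [3] leaves the second marginal free.

**Bregman inner losses.** Let $U$ be strictly convex and continuous on $[0,1]$, and continuously differentiable on $(0,1)$. At the endpoints, $U'$ denotes the one-sided derivative, which may be infinite. Set
$$D(x,q)=U(x)-U(q)-U'(q)(x-q)\in[0,\infty].$$
The choice $U(x)=x^2$ gives the square loss. The choice $U(x)=x\log x+(1-x)\log(1-x)$ gives the Bernoulli negative log-likelihood, since then $D(1,q)=-\log q$ and $D(0,q)=-\log(1-q)$.

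For an adjacency matrix $A$, a plan $T$ and $\Theta\in[0,1]^{K\times K}$, the srGW loss is
$$L(T,\Theta)=\sum_{(i,j)\in\mathcal I}\ \sum_{k,l}D(A_{ij},\Theta_{kl})\,T_{ik}T_{jl}.$$
Here $\mathcal I$ is either $[N]^2$ or the set of pairs with $i\ne j$. Both conventions occur in [1], and we treat them together.

## 3 Stochastic block models

Fix $K$, a probability vector $\alpha$ and a symmetric matrix $\Theta^*\in[0,1]^{K\times K}$. The labels $Z_1,\dots,Z_N$ are independent with law $\alpha$. We also write $Z$ for the $N\times K$ matrix with entries $Z_{ia}=\mathbf 1\{Z_i=a\}$. Given $Z$, the entries $A_{ij}=A_{ji}$ for $i<j$ are independent Bernoulli variables with means $\Theta^*_{Z_iZ_j}$, and $A_{ii}=0$.

The graphs for different $N$ may be coupled in any way. By Hoeffding's inequality (recalled in Appendix A.2) and Borel–Cantelli,
$$Z^\top\mathbf 1_N/N\to\alpha\quad\text{almost surely.}\tag{1}$$

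**Identifiability.** Replacing $(T,\Theta)$ by $(TP_\sigma^\top,P_\sigma\Theta P_\sigma^\top)$ leaves $L$ unchanged. Consistency, here and in [1], must therefore be understood up to a permutation of the labels.

**Assumptions.** The following conditions hold throughout.

- **H1.** The rows of $\Theta^*$ are distinct.
- **H2.** $U'$ is finite at every entry of $\Theta^*$.
- **H3.** Every $\alpha_a$ is positive.

H1 and H3 follow from A1 and A3 of [1]. H2 holds if the entries of $\Theta^*$ lie in $(0,1)$, as under A2 of [1], or if $U$ is continuously differentiable on $[0,1]$. These are the two cases allowed by Assumption A.4 of [1]. Continuity of $U$ at the endpoints loses nothing: when $\Theta$ has entries in $(0,1)$, replacing $U(0)$ and $U(1)$ by the one-sided limits changes $L$ by a term independent of $(T,\Theta)$.

## 4 Consistency of Gromov–Wasserstein based inference

### 4.1 The estimators on the common refinement

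We study the minimizers of $L(\cdot,\Theta^*)$ and the joint minimizers of $L$. The only property we use is that their loss does not exceed $L(Z/N,\Theta^*)$, which is finite by H2.

Fix any pair $(T,\Theta)$, and let $\mathcal I_{ab}=\{(i,j)\in\mathcal I: Z_i=a,\ Z_j=b\}$. A *cell* $c=(a,b,k,l)$ consists of two true labels $a,b$ and two fitted labels $k,l$. Its weight, observed density, true probability and fitted probability are
$$w_c=\sum_{\mathcal I_{ab}}T_{ik}T_{jl},\qquad x_c=\frac1{w_c}\sum_{\mathcal I_{ab}}A_{ij}T_{ik}T_{jl},\qquad p_c=\Theta^*_{ab},\qquad q_c=\Theta_{kl}.$$
We discard cells of weight zero and write $\langle f\rangle=\sum_c w_cf_c$. The total weight is at most $1$.

The proof rests on three lemmas, of which only the second is probabilistic.

**Lemma 1.** *For every $(T,\Theta)$,*
$$L(T,\Theta)-L(Z/N,\Theta^*)=\langle D(x,q)\rangle-\langle D(x,p)\rangle.$$

*Proof.* See Appendix A.1.

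**Lemma 2.** *Almost surely, for all large $N$, every cell of every plan satisfies $w_c(x_c-p_c)^2\le 6/N$. In particular, $\langle (x-p)^2\rangle\le 6K^4/N$.*

*Proof.* See Appendix A.2.

**Lemma 3.** *Suppose that the convergence in (1) holds, and consider a sequence of pairs $(T,\Theta)$ with $\eta:=\langle|p-q|\rangle+1/N\to0$. Then there are permutations $\sigma=\sigma_N$ such that*
$$\|T-ZP_\sigma/N\|_1+\|P_\sigma\Theta P_\sigma^\top-\Theta^*\|_1=O(\eta).$$

*Proof.* See Appendix A.3.

**Remarks and relation with earlier proofs.** The log-likelihood loss is not uniformly close to its conditional expectation on the full parameter space. If all entries of $\Theta$ equal $\theta$, the difference is
$$N^{-2}\log\frac{1-\theta}{\theta}\ \sum_{i\ne j}(A_{ij}-\Theta^*_{Z_iZ_j}),$$
which is unbounded in $\theta$ unless the sum vanishes. Earlier proofs either restrict the fitted probabilities [4] or profile them out. Profiling leaves a nonlinear criterion, which is controlled by a modulus of continuity in [6], and by the method of types and Bernstein's inequality in [7]. The population criterion must then be analyzed separately.

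Lemma 1 removes these steps. For a minimizer it gives $\langle D(x,q)\rangle\le\langle D(x,p)\rangle$, and the right side does not involve the fitted probabilities.

The individual ingredients are classical. Averaging inside a difference of Bregman divergences underlies Bregman clustering [14]. Lemma 2 is the usual discrepancy bound for random graphs [15], extended to fractional sets as for the cut norm [16]. Lemma 3 uses the confusion matrix of [5] and the familiar device of matching clusters by largest overlap. The Cauchy–Schwarz step that gives our rate is standard for least squares, as in [10]. Refinements of partitions appear in [7], where they bound the population criterion after uniform convergence has been proved. Our simplification is to refine the *empirical* loss at the outset.

### 4.2 Results of consistency

#### 4.2.1 Known connectivity matrix

For each fixed plan $T$, let $\mathcal L(T)=\mathbb E[L(T,\Theta^*)\mid Z]$.

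**Theorem 1.** *Let $\widehat T$ minimize $L(\cdot,\Theta^*)$ over $\mathcal U_K$. Almost surely, for all large $N$, there is a permutation $\sigma$ with $P_\sigma\Theta^*P_\sigma^\top=\Theta^*$ such that $T^*=ZP_\sigma/N$ satisfies*
$$\|\widehat T-T^*\|_1=O(1/N),\qquad |\mathcal L(\widehat T)-\mathcal L(T^*)|=O(1/N).$$

*Proof.* See Appendix A.4.

This contains Theorem 1 of [1], which gives convergence in probability for the first quantity and the almost sure rate $O(N^{-1/2})$ for the second.

#### 4.2.2 Unknown connectivity matrix

**Theorem 2.** *Almost surely, the following holds. For every sequence $(\widehat T,\widehat\Theta)\in\mathcal U_K\times[0,1]^{K\times K}$ satisfying*
$$L(\widehat T,\widehat\Theta)\le L(Z/N,\Theta^*)+o(1),\tag{2}$$
*there are permutations $\sigma=\sigma_N$ such that*
$$P_\sigma\widehat\Theta P_\sigma^\top\to\Theta^*,\qquad \|\widehat T-ZP_\sigma/N\|_1\to0.$$

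*Proof.* See Appendix A.5.

Joint minimizers satisfy (2) whenever the allowed set of matrices contains $\Theta^*$. This set may be the whole cube $[0,1]^{K\times K}$ or the cube $[\zeta,1-\zeta]^{K\times K}$ of A2 in [1]. Taking the negative log-likelihood therefore gives Theorem 2 of [1], with almost sure convergence and with recovery of the labels as well.

### 4.3 Overestimating $K$

The conclusion of [1] asks whether the fitted structure is asymptotically weakly isomorphic to the true one when the number of clusters is unknown. The same proof answers this question whenever an upper bound on $K$ is available. For the square loss, the estimate of edge probabilities in [9] is closely related.

**Corollary 1.** *Fix $K'\ge K$, and let $(\widehat T,\widehat\Theta)$ minimize $L$ over $\mathcal U_{K'}\times[0,1]^{K'\times K'}$. Then, almost surely,*
$$\mathrm{GW}_1(\Theta^*,\alpha,\widehat\Theta,\widehat T^\top\mathbf 1_N)\to0.$$

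*Proof.* See Appendix A.6.

## 5 Conclusion and perspectives

Both consistency theorems of [1] follow from an identity, a union bound and the pigeonhole principle. Because (2) allows an $o(1)$ error, Theorem 2 also covers global minimizers with the bounded sparsity penalty of [1], provided its weight tends to zero. The argument does not show that this penalty selects the correct number of clusters, or that a local solver reaches a pair satisfying (2).

## References

Theorem numbers for [4] and [6] refer to the arXiv versions.

[1] S. Queric, C. Vincent-Cuaz, C. Bouveyron and M. Corneli. Bridging maximum likelihood and optimal transport for efficient inference and model selection in stochastic block models. arXiv:2605.28488, 2026.

[2] P. W. Holland, K. B. Laskey and S. Leinhardt. Stochastic blockmodels: first steps. *Social Networks* 5, 1983.

[3] C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer and N. Courty. Semi-relaxed Gromov–Wasserstein divergence and applications on graphs. *ICLR*, 2022.

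[4] A. Celisse, J.-J. Daudin and L. Pierre. Consistency of maximum-likelihood and variational estimators in the stochastic block model. *Electronic Journal of Statistics* 6, 2012. arXiv:1105.3288.

[5] P. J. Bickel and A. Chen. A nonparametric view of network models and Newman–Girvan and other modularities. *PNAS* 106, 2009.

[6] S. L. van der Pas and A. W. van der Vaart. Bayesian community detection. *Bayesian Analysis* 13, 2018. arXiv:1608.04242.

[7] D. S. Choi, P. J. Wolfe and E. M. Airoldi. Stochastic blockmodels with a growing number of classes. *Biometrika* 99, 2012.

[8] C. J. Flynn and P. O. Perry. Profile likelihood biclustering. arXiv:1206.6927.

[9] C. Dufour, U. Naepels and L. V. Santoro. Network learning with semi-relaxed Gromov–Wasserstein. arXiv:2606.02223, 2026.

[10] C. Gao, Y. Lu and H. H. Zhou. Rate-optimal graphon estimation. *Annals of Statistics* 43, 2015.

[11] F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Foundations of Computational Mathematics* 11, 2011.

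[12] S. Chowdhury and F. Mémoli. The Gromov–Wasserstein distance between networks and stable network invariants. *Information and Inference* 8, 2019.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[14] A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research* 6, 2005.

[15] A. Thomason. Pseudo-random graphs. *Annals of Discrete Mathematics* 33, 1987.

[16] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

## Appendix A. Proofs of consistency

### A.1 Proof of Lemma 1

Since $\sum_{k,l}T_{ik}T_{jl}=N^{-2}$, both losses can be written with the same weights:
$$L(T,\Theta)-L(Z/N,\Theta^*)=\sum_c\sum_{\mathcal I_{ab}}\big[D(A_{ij},q_c)-D(A_{ij},p_c)\big]T_{ik}T_{jl}.\tag{3}$$
When $U'(q)$ is finite, the definition of $D$ gives
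$$D(y,q)-D(y,p)=D(p,q)-(y-p)\big(U'(q)-U'(p)\big).\tag{4}$$
This is affine in $y$, so within each cell we may replace $A_{ij}$ by its weighted mean $x_c$.

The replacement is also valid when $U'(q_c)$ is infinite, which forces $q_c\in\{0,1\}$. Either every $A_{ij}$ of positive weight equals $q_c$, and hence equals $x_c$, or $x_c\ne q_c$ and the cell contributes $+\infty$ both before and after the replacement. ∎

### A.2 Proof of Lemma 2

We use Hoeffding's inequality [13]: if independent centered variables $X_r$ take values in intervals of lengths $d_r$, and $\sum_r d_r^2\le V$ with $V>0$, then $\mathbb P(|\sum_r X_r|>t)\le2e^{-2t^2/V}$ for all $t>0$.

Condition on $Z$ and put $M_{ij}=A_{ij}-\Theta^*_{Z_iZ_j}$. For $u,v\in[0,1]^N$, let
$$S=\sum_{\mathcal I}M_{ij}u_iv_j,\qquad W=\sum_{\mathcal I}u_iv_j.$$
The choice $u_i=NT_{ik}Z_{ia}$, $v_j=NT_{jl}Z_{jb}$ gives $W=N^2w_c$ and $S=N^2w_c(x_c-p_c)$. It therefore suffices to show that $S^2\le6NW$ for all $u,v$. The function $S^2-6NW$ is convex in $u$ and in $v$ separately, so we need only check the $4^N$ pairs $u,v\in\{0,1\}^N$.

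Fix such a pair. If $W=0$ then $S=0$, so assume $W>0$. The diagonal contributes at most $\min(N,W)\le\sqrt{NW}$ to $|S|$. The rest of $S$ is
$$\sum_{i<j}(u_iv_j+u_jv_i)M_{ij},$$
and its squared coefficients sum to at most $2W$. By Hoeffding's inequality, its absolute value exceeds $\sqrt{2NW}$ with probability at most $2e^{-2N}$.

Since $(1+\sqrt2)^2<6$, the probability that any pair fails is at most $2(4/e^2)^N$. This bound is summable and does not depend on $Z$, so Borel–Cantelli applies. ∎

### A.3 Proof of Lemma 3

Let $R=Z^\top T$. The products $R_{ak}R_{bl}$ differ from the weights $w_c$ only through omitted diagonal pairs, whose total weight is at most $1/N$. Hence
$$\sum_{a,b,k,l}R_{ak}R_{bl}\,|\Theta^*_{ab}-\Theta_{kl}|\le\eta.\tag{5}$$

Let $\sigma(a)$ be the position of a largest entry in row $a$ of $R$. The sum of that row tends to $\alpha_a$, so eventually $R_{a\sigma(a)}\ge\rho:=\min_b\alpha_b/(2K)>0$. Keeping a single term of (5) gives
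$$R_{a\sigma(a')}\,\big|\Theta^*_{ab}-\Theta_{\sigma(a')\sigma(b)}\big|\le\eta/\rho\qquad\text{for all }a,a',b.\tag{6}$$

For $a'=a$, this yields $|\Theta^*_{ab}-\Theta_{\sigma(a)\sigma(b)}|\le\eta/\rho^2$.

For $a'\ne a$, use H1 to choose $b$ with $\Theta^*_{ab}\ne\Theta^*_{a'b}$. By the previous case, the second factor in (6) tends to $|\Theta^*_{ab}-\Theta^*_{a'b}|>0$. Thus $R_{a\sigma(a')}=O(\eta)$.

Since $R_{a\sigma(a)}\ge\rho$, it follows that eventually $\sigma(a')\ne\sigma(a)$ whenever $a'\ne a$. So $\sigma$ is a permutation, and
$$\|T-ZP_\sigma/N\|_1=2\sum_i\sum_{k\ne\sigma(Z_i)}T_{ik}=2\sum_{a\ne a'}R_{a\sigma(a')}=O(\eta).\qquad∎$$

From now on we work on the event of probability one on which (1) and the conclusion of Lemma 2 hold.

### A.4 Recovery of the labels (Theorem 1)

Consider the cells of $(\widehat T,\Theta^*)$ and put $F=\langle D(p,q)\rangle$. Both $p$ and $q$ range over the finitely many entries of $\Theta^*$, and $D(p,q)>0$ when $p\ne q$. By H2, there is therefore a constant $B$ such that $|p-q|$ and $(U'(q)-U'(p))^2$ are both at most $B\,D(p,q)$.

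Minimality, Lemma 1 and (4) give the first inequality below. Cauchy–Schwarz and Lemma 2 give the second:
$$F\le\big\langle(x-p)(U'(q)-U'(p))\big\rangle\le\sqrt{6K^4/N}\,\sqrt{BF}.$$
Thus $F\le6BK^4/N$, and $\langle|p-q|\rangle\le BF=O(1/N)$.

Lemma 3 now gives $\|\widehat T-T^*\|_1=O(1/N)$ and $P_\sigma\Theta^*P_\sigma^\top\to\Theta^*$. The latter sequence takes finitely many values, so it eventually equals $\Theta^*$. In particular, $\mathcal L(T^*)=\mathcal L(Z/N)$.

Finally, take conditional expectations in (3) for a fixed plan $T$ and $\Theta=\Theta^*$. By (4), the bracket has conditional mean $D(p_c,q_c)$ when $i\ne j$. The diagonal brackets are bounded and have total weight at most $1/N$. Hence, uniformly in $T$,
$$\mathcal L(T)-\mathcal L(Z/N)=\langle D(p,q)\rangle+O(1/N).\tag{7}$$
At $T=\widehat T$, the right side is $F+O(1/N)=O(1/N)$. ∎

**Remark.** In [1], $T^*$ is also described as a minimizer of $\mathcal L$. Theorem 1 holds under that reading too. By (7), any such minimizer has $\langle D(p,q)\rangle=O(1/N)$, so the argument above applies to it. After relabelling by a permutation that preserves $\Theta^*$, it is within $O(1/N)$ of $\widehat T$, both in norm and in the value of $\mathcal L$.

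### A.5 Estimation of $\Theta$ (Theorem 2)

We need two scalar bounds.

First, if $p$ is an entry of $\Theta^*$, then $D(\cdot,p)$ is convex, finite on $[0,1]$ and zero at $p$. It lies below its chords from $p$ to the endpoints, so $D(x,p)\le C|x-p|$ for a constant $C$.

Second, the tangent to $U$ at $q$ lies below $U$ at $(x+q)/2$, so
$$D(x,q)\ge U(x)+U(q)-2U\big(\tfrac{x+q}2\big).$$
This also holds when $D(x,q)=\infty$. For $\delta\in(0,1)$, the right side is continuous and positive on $\{(x,q)\in[0,1]^2:|x-q|\ge\delta\}$, and so has a minimum $m_\delta>0$ there. Hence $|x-q|\le\delta+D(x,q)/m_\delta$ for all $x,q\in[0,1]$.

Now consider the cells of $(\widehat T,\widehat\Theta)$. Lemma 2 and Cauchy–Schwarz give $\langle|x-p|\rangle\to0$. By (2), Lemma 1 and the first bound,
$$\langle D(x,q)\rangle\le\langle D(x,p)\rangle+o(1)\le C\langle|x-p|\rangle+o(1)\to0.$$
The second bound then gives $\limsup\langle|x-q|\rangle\le\delta$ for every $\delta$. By the triangle inequality, $\langle|p-q|\rangle\to0$, and Lemma 3 completes the proof. ∎

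### A.6 Proof of Corollary 1

Padding $Z/N$ and $\Theta^*$ with zeros shows that the minimizer satisfies (2). Lemmas 1 and 2 and inequality (5) hold with the same proofs for plans with $K'$ columns, the number of cells now being at most $K^2K'^2$. The argument of Appendix A.5 therefore gives $\langle|p-q|\rangle\to0$.

By (5), the matrix $R=Z^\top\widehat T$ is a coupling of $Z^\top\mathbf 1_N/N$ and $\widehat T^\top\mathbf 1_N$ whose $\mathrm{GW}_1$ cost tends to zero. By (1), moving $o(1)$ mass within the columns of $R$ makes its first marginal equal to $\alpha$. All costs $|\Theta^*_{ab}-\widehat\Theta_{kl}|$ are at most $1$, so the total cost changes by $o(1)$. ∎
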